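# Random Linear Systems Observed Via Smooth Classical-Quantum Channels: Holevo Information and a Decoupling Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent symbols from a finite alphabet are mixed by a large random matrix, either dense or sparse with growing degrees. Each output coordinate becomes a quantum state, and the receiver may measure all states jointly. We treat two classes of channels: smooth finite-output channels with transition probabilities bounded below, followed by an arbitrary finite-dimensional state preparation; and coherent light with nonzero Gaussian noise. For both we determine the limiting Holevo information at every load. We also show that, with a vanishing fraction of pilots, each symbol sees a single-user bosonic Gaussian channel, in a sense that determines its conditional entropy, mean-square error and optimal bit error rate. The signal-to-noise ratio of the classical theory is replaced by a function on the unit interval, which solves a fixed-point equation. For the first class of channels and sufficiently sparse matrices, the iterates of this equation describe local observations, and no pilots are needed if the solution is unique.**

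## I. Introduction

Suppose that many independent symbols are mixed by a random matrix and that each coordinate of the mixture passes through a noisy channel. The decoupling principle says that one symbol then behaves as if it had been sent alone over a Gaussian channel. For additive Gaussian noise this emerged from the replica calculations of Tanaka [2] and Guo and Verdú [3]. Building on [4], Guo and Wang [1] extended it to non-Gaussian channels and sparse matrices, provided that a recursion driven by the score function has a unique fixed point.

The classical theory has since advanced considerably. Rangan [5] gave the recursion for dense matrices. The mutual information at every load was found in [6], [7] for Gaussian noise and in [8] for general channels. Korada and Montanari [9] related sparse and dense matrices.

The motivating example in [1] is the Poisson multiple-access channel. That channel describes one particular optical receiver, a photon counter. The physical channel delivers quantum states, and a general receiver measures them jointly. Does decoupling survive? The results above do not apply, because noncommuting observations define no posterior distribution.

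On the quantum side, the sum rate for a given input distribution is a Holevo information [10]. For optical channels with Gaussian inputs it has closed forms [11], [12]. Belief propagation with quantum messages has been developed for linear codes [13], [14], and quantum mean-square error has been used to study Reed–Muller codes [15]. We know of no earlier large-system formula for random linear mixing with discrete inputs and a general quantum receiver.

This paper gives such a formula and the corresponding decoupling principle, for the channels and matrices of Section II and for noisy coherent light. The formula holds at every load. So does decoupling, once a vanishing fraction of pilots is supplied.

The main new step is Proposition 2, which shows that the optimal operator estimates of different variables nearly commute and that their overlap concentrates. Several other ideas are borrowed:

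- The quadratic forms come from quantum estimation [16], [17], and the link between information and estimation parallels [18].
- Random side information is used as in [19], and overlaps are controlled through the free energy as in [8].
- One bound uses the cavity scheme of [20], as does [21]. The other uses a comparison argument in the spirit of [22] and a potential argument as in [23].

## II. Model and Formulation

### A. Linear System

The symbols $X_1,\dots,X_K$ are i.i.d. on a finite subset of $\mathbb R$, with mean 0 and variance 1. Let $\boldsymbol W=\boldsymbol S\boldsymbol X$, where the $L\times K$ matrix $\boldsymbol S$ is known to the receiver. The chips $\boldsymbol Y=(Y_1,\dots,Y_L)$ are quantum systems in the state $\bigotimes_l\rho(W_l)$. We write $H$, $I$ and $D$ for von Neumann entropy, mutual information and relative entropy, in nats.

The channel is *regular* if
$$\rho(w)=\sum_u f(u|w)\,\sigma_u, \tag{1}$$
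where $u$ ranges over a finite set and the $\sigma_u$ are arbitrary finite-dimensional states. The transition probabilities $f(u|w)$ must be bounded below by a positive constant and have four bounded derivatives in $w$. The hidden classical output of chip $l$ is $U_l$, and its *score* is $G_l=\partial_w\log f(U_l|W_l)$.

Every finite-dimensional $\rho(\cdot)$ with four bounded derivatives and eigenvalues bounded below is regular. Indeed, the closure of its range lies in the interior of a polytope of states, where the maximum-entropy barycentric coordinates are smooth and positive.

### B. Random Ensemble and Large-System Limit

We let $K,L\to\infty$ with $K/L\to\beta\in(0,\infty)$, and allow two ensembles.

1. In an *i.i.d. ensemble*, the entries have mean 0 and variance $1/L$, and $L\,\mathsf E|S_{11}|^3\to0$.
2. In the *sparse ensemble* of [1], entries are nonzero independently with probability $\bar\Gamma/K$, where $\bar\Gamma\to\infty$. The $\Lambda_k$ nonzero entries of column $k$ equal $\pm\Lambda_k^{-1/2}$, with independent fair signs.

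## III. Main Results

Let $G$ be a real random variable and $B$ a quantum system in a random state $\sigma$. Put $\rho=\mathsf E\sigma$ and $m=\mathsf E[G\sigma]$. The *profile* of $G$ given $B$ is the function
$$\Pi(G|B)(\lambda)=\sup_A\Big\{2\operatorname{Re}\operatorname{tr}A^\dagger m-\operatorname{tr}A^\dagger\big(\lambda\rho A+(1-\lambda)A\rho\big)\Big\},\qquad 0<\lambda<1, \tag{2}$$
where $A$ ranges over bounded operators. Classical data in $B$ are averaged over. If $B$ is classical, the profile is the constant $\mathsf E\{(\mathsf E[G|B])^2\}$. In general, $\mathsf EG^2-\Pi(G|B)(\frac12)$ is the least mean-square error over all measurements [16].

For $\alpha\in[0,\infty]$ let
$$e_\alpha(\lambda)=\frac{\alpha^2}{\alpha^2+\lambda(1-\lambda)},\qquad e_\infty=1. \tag{3}$$
Let $\mathcal Q$ be the set of probability mixtures of the $e_\alpha$. It is convex and compact, and on it pointwise and $L^1$ convergence agree. Write $a\cdot b=\int_0^1a(\lambda)b(\lambda)\,d\lambda$.

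We need two single-letter experiments. In both, the $N_i$ are independent standard Gaussians and $|\alpha x\rangle$ is the coherent state of amplitude $\alpha x$. For $\alpha=\infty$ it means that $x$ itself is observed.

- For a finite sum $\eta=\sum a_ie_{\alpha_i}$ with $a_i\ge0$, the *bosonic Gaussian channel* $\mathsf G_\eta$ maps $X$ to $\bigotimes_i|\alpha_i(\sqrt{a_i}X+N_i)\rangle$.
- For a finite mixture $q=\sum r_ie_{\alpha_i}$, let $W=\sum\sqrt{\beta r_i}\,N_i$, and let $\mathsf M_q$ be in the state $\bigotimes_i|\alpha_iN_i\rangle$. One chip $Y$, with score $G$, is driven by $W$.

Define
$$\begin{aligned}I_{\rm in}(\eta)&=I(X;\mathsf G_\eta),& Q(\eta)&=\Pi(X|\mathsf G_\eta),\\ I_{\rm out}(q)&=I(W;Y|\mathsf M_q),& J(q)&=\Pi(G|Y,\mathsf M_q).\end{aligned} \tag{4}$$
These and the other figures of merit used below extend continuously to general mixtures, as shown in Section IV. The counterpart of the recursion in [1], [5] is
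$$q^{(t)}=Q(\eta^{(t)}),\qquad \eta^{(t+1)}=J(q^{(t)}),\qquad \eta^{(0)}=0. \tag{5}$$
If the $\sigma_u$ commute, all iterates are constant functions and (5) is the classical recursion.

We say that observations $B_n$ of $X$ *converge to* $\mathsf G_\eta$ if
$$I(X;T|B_n)\to I(X;T|\mathsf G_\eta) \tag{6}$$
whenever $T$ is the output of a further, independent, finite-dimensional classical-quantum channel with input $X$.

*Proposition 1:* Under (6), the following converge to their values for $\mathsf G_\eta$: the entropy $H(X|B_n)$, the minimum mean-square error of $X$, and the minimum error probability for any binary function of $X$.

Let $\boldsymbol Y^{(t)}$ consist of the chips within distance $2t-1$ of $X_1$ in the factor graph.

*Theorem 1:* For a regular channel and the sparse ensemble with $\bar\Gamma=K^{o(1)}$, the observation $(\boldsymbol Y^{(t)},\boldsymbol S)$ of $X_1$ converges to $\mathsf G_{\eta^{(t)}}$ for every fixed $t$.

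The recursion may have several fixed points. They are compared by the potential
$$\mathcal I(q,\eta)=I_{\rm in}(\eta)+\beta^{-1}I_{\rm out}(q)-\tfrac12\,\eta\cdot(1-q). \tag{7}$$

*Theorem 2:* For a regular channel, either ensemble and every $\beta$,
$$\frac1K I(\boldsymbol X;\boldsymbol Y|\boldsymbol S)\to\min\{\mathcal I(q,\eta):\ q=Q(\eta),\ \eta=J(q)\}. \tag{8}$$

Now reveal each symbol other than $X_1$ as a *pilot*, independently with probability $p$.

*Theorem 3:* Under the assumptions of Theorem 2, there is a minimizer $(q^*,\eta^*)$ in (8) such that the observation $(\boldsymbol Y,\boldsymbol S,\text{pilots})$ of $X_1$ converges to $\mathsf G_{\eta^*}$. Precisely, for each $T$ the absolute error in (6) vanishes under $\lim_{p\downarrow0}\limsup_K$. The limiting mean-square error is $1-q^*(\frac12)$.

*Corollary 1:* Under the assumptions of Theorem 1, suppose that $\eta^{(t)}\to\eta^*$, as happens when the fixed point is unique. Then $(\boldsymbol Y,\boldsymbol S)$ converges to $\mathsf G_{\eta^*}$ without pilots.

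Pilots serve to break symmetry. If $\rho$ is even and $X=\pm1$, then $\boldsymbol Y$ says nothing about $X_1$ alone, however much it says about $\boldsymbol X$.

The equations become explicit for coherent light with gain $g>0$ and noise variance $v>0$:
$$\rho(w)=\mathsf E\,\big|\sqrt g(w+\sqrt vN)\big\rangle\big\langle\sqrt g(w+\sqrt vN)\big|,\qquad n_0(\lambda)=v+\frac{\lambda(1-\lambda)}g. \tag{9}$$

*Theorem 4:* Theorems 2 and 3 hold for the channel (9), with the fixed-point equation
$$\frac1{\eta(\lambda)}=v+\frac{\lambda(1-\lambda)}g+\beta\big(1-Q(\eta)(\lambda)\big),\qquad 0<\lambda<1. \tag{10}$$
At a solution, the potential equals
$$I(X;\mathsf G_\eta)+\frac1{2\beta}\int_0^1\big(n_0\eta-1-\log(n_0\eta)\big)\,d\lambda. \tag{11}$$

These are quantum versions of the formulas of [2], [3], which correspond to $g=\infty$. For finite $g$ no solution of (10) is constant, so no single signal-to-noise ratio describes the equivalent channel.

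As in [1], the estimation results concern one symbol at a time. We make no claim about efficient measurements, or about error probabilities for more than two hypotheses.

## IV. Proof

We prove Theorem 2 with side information. Each $X_k$ also passes through a fixed finite-dimensional classical-quantum channel with output $Z_k$. The left side of (8), $I_{\rm in}$ and $Q$ are all conditioned on this output.

The channel is regular until Section IV-H. Let $M\ge1$ bound $X^2$ and the squared score. Implicit constants never depend on the dimension of the joint state.

### A. Notation and Local Expansions

A *system* consists of classical data $\Omega$ known to the receiver, hidden variables $\xi=(\xi_j)$ with finitely many values, and one finite-dimensional register for each $\xi_j$. The law of $\xi$ given $\Omega$ is strictly positive. Register $j$ is in a state determined by $\xi_j$ and $\Omega$.

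Let $\sigma_\xi$ be the product of these states, $\rho=\mathsf E[\sigma_\xi|\Omega]$, and $m(G)=\mathsf E[G\sigma_\xi|\Omega]$. We restrict each register to the span of its states, so that $\rho>0$. For operators depending on $(\Omega,\xi)$, put
$$\varphi(A)=\mathsf E\operatorname{tr}\sigma_\xi A,\qquad A\circ B=\lambda BA^\dagger+(1-\lambda)A^\dagger B,\qquad \langle A,B\rangle_\lambda=\varphi(A\circ B).$$
For fixed $\lambda$, the norm $\|\cdot\|_\lambda$ is equivalent to $\|\cdot\|_{1/2}$.

Let $P_\lambda$ be the orthogonal projection onto operators that depend on $\Omega$ only. For real $G$, the operator $A=P_\lambda G$ solves
$$\lambda\rho A+(1-\lambda)A\rho=m \tag{12}$$
with $m=m(G)$, and $A^\dagger=P_{1-\lambda}G$. With $\ell(x,y)=\lambda x+(1-\lambda)y$, the value of (2) in an eigenbasis of $\rho$ is
$$\Pi[\rho,m](\lambda)=\sum_{a,b}|m_{ab}|^2/\ell(\rho_a,\rho_b).$$
Write $\Pi_\Omega(G)=\Pi[\rho,m(G)]$ and $\Pi(G)=\mathsf E\Pi_\Omega(G)=\|P_\lambda G\|_\lambda^2$.

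The terms $(a,b)$ and $(b,a)$ sum to a multiple of some $e_\alpha$ with $\alpha>0$. Letting $\lambda\to0$ bounds the total weight, so $\Pi(G)\in(\mathsf EG^2)\mathcal Q$. By (2) and the Kadison–Schwarz inequality, profiles decrease under channels.

Expanding (3) in $\alpha^{-2}$ shows that the $e_\alpha$ span a dense subspace of the continuous functions on $[0,1]$ symmetric about $\frac12$. In particular, the maps $q\mapsto e_\alpha\cdot q$ separate points of $\mathcal Q$.

Let $O_\rho(c)$ denote a Hermitian operator between $\pm O(c)\rho$, and suppose $m=O_\rho(1)$. By (2), changing $\rho$ and $m$ by $O_\rho(c)$, for small $c$, changes the profile by $O(c)$ uniformly in $\lambda$.

We also need operator bounds. Write $m=\rho^{1/2}\tilde m\rho^{1/2}$ with $\tilde m$ bounded. Then $A_{ab}=\tilde m_{ab}\,k(\log(\rho_a/\rho_b))$, where $k(x)=1/\ell(e^{x/2},e^{-x/2})$ is a translate of $\operatorname{sech}(x/2)/(2\sqrt{\lambda(1-\lambda)})$. The functions $k$, $\partial_\lambda k$ and $e^{-x/4}k$ have integrable Fourier transforms. Hence $A$, $\partial_\lambda A$ and $\rho^{-1/4}A\rho^{1/4}$ are integrals of $\rho^{is}\tilde m\rho^{-is}$ against integrable weights. They are bounded in operator norm, locally uniformly in $\lambda$, and $\|A\|_\infty=O((\lambda(1-\lambda))^{-1/2})$.

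If $B$ is a product of boundedly many such operators and their adjoints, Hölder's inequality for Schatten norms gives, for any $C$,
$$\|CB\rho^{1/2}\|_2^2\le\|C\rho^{1/4}\|_4^2\,\|\rho^{-1/4}B\rho^{1/4}\|_\infty^2\le c_\lambda\|C\|_\infty\|C\rho^{1/2}\|_2. \tag{13}$$

*Lemma 1:* Let $m=O_\rho(c)$ with $c$ small, and let $A$ solve (12). Then, in operator norm,
$$\log(\rho+m)-\log\rho=\int A\,d\lambda-\tfrac12\int A\circ A\,d\lambda+O(c^3). \tag{14}$$
If $\operatorname{tr}m=0$, then
$$D(\rho+m\|\rho)=\tfrac12\,1\cdot\Pi[\rho,m]+O(c^3). \tag{15}$$
For $A=P_\lambda G$ and $A'=P_\lambda G'$,
$$\int P_\lambda(G'A)\,d\lambda=\int A'\circ A\,d\lambda. \tag{16}$$

*Proof:* With $R=(\rho+s)^{-1}$, the left side of (14) is $-\sum_{n\ge1}\int_0^\infty R(-mR)^n\,ds$. The $n$th term has norm $O(c)^n$, because $\rho R\le1$ and $\int\rho R^2ds=1$.

In the first term substitute $s=\rho_b(1-\lambda)/\lambda$ with $b$ the column index. In the second do the same with $b$ the middle index. The two terms become $\int A\,d\lambda$ and $-\int\lambda AA^\dagger d\lambda$. The symmetry $\lambda\leftrightarrow1-\lambda$ gives (14). Taking the trace against $\rho+m$ gives (15).

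Finally, move $\rho$ in the direction $m(G')$ with $m(G)$ fixed. By (12), the derivative of $A$ is $-P_\lambda(G'A)$. By (14), both sides of (16) are therefore minus the mixed second derivative of the logarithm. ∎

The next lemma describes the effect of attaching a weakly coupled register.

*Lemma 2:* Let $\rho,\tau$ be invertible states, let $m,n,n'=O_\rho(1)$, and let $\delta=O_\tau(1)$ be traceless. Put $\pi=\Pi[\tau,\delta]$. Suppose that $\rho'$ is a state and
$$\rho'=\rho\otimes\tau+\epsilon\,n\otimes\delta+O_{\rho\otimes\tau}(\epsilon^2),\qquad m'=m\otimes\tau+\epsilon\,n'\otimes\delta+O_{\rho\otimes\tau}(\epsilon^2).$$
Let $\rho'',m''$ be the partial traces over the second factor. Then
$$D(\rho'\|\rho''\otimes\tau)=\tfrac{\epsilon^2}2\,\Pi[\rho,n]\cdot\pi+O(\epsilon^3), \tag{17}$$
$$\Pi[\rho',m'](\lambda)-\Pi[\rho'',m''](\lambda)=\epsilon^2\!\int\pi\,d\nu_\lambda+O(\epsilon^3), \tag{18}$$
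uniformly in $\lambda$. Here $\nu_\lambda$ is a positive measure of bounded mass that depends only on $\rho,m,n,n'$. Moreover, if $A$ solves (12) and $x$ is real and bounded, then
$$\operatorname{tr}_2\!\big[(\tau+\epsilon x\delta)\big(\log(\rho\otimes\tau+\epsilon m\otimes\delta)-\log(\rho\otimes\tau)\big)\big]=\tfrac{\epsilon^2}2\!\int\!\pi\,\big[x(A+A^\dagger)-A\circ A\big]d\lambda+O(\epsilon^3). \tag{19}$$

*Proof:* The substitution $s=\tau_c\rho_b(1-\lambda)/\lambda$ gives
$$\int_0^\infty\!\frac{ds}{(\rho_a\tau_c+s)(\rho_b\tau_d+s)}=\int_0^1\!\frac{d\lambda}{\ell(\rho_a,\rho_b)\ell(\tau_d,\tau_c)},$$
$$\int_0^\infty\!\frac{\tau_c\,ds}{(\rho_a\tau_c+s)(\rho_b\tau_d+s)(\rho_{a'}\tau_c+s)}=\int_0^1\!\frac{\lambda\,d\lambda}{\ell(\rho_a,\rho_b)\ell(\rho_{a'},\rho_b)\ell(\tau_d,\tau_c)}.$$
The first identity says that $1\cdot\Pi[\rho\otimes\tau,n\otimes\delta]=\Pi[\rho,n]\cdot\pi$, so (15) gives (17). Inserting both identities in the resolvent series gives (19). The term of order $\epsilon$ there is proportional to $\operatorname{tr}\delta=0$.

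For (18), let $A''$ solve (12) for $(\rho'',m'')$. Then $\|A''-A\|_\lambda=O(\epsilon^2)$. By (2), the left side of (18) is the squared dual norm, relative to $\rho'$, of $m'-\lambda\rho'A''-(1-\lambda)A''\rho'$. Up to $O(\epsilon^2)$ in dual norm, this residual is $\epsilon\,z\otimes\delta$, where $z=n'-\lambda nA-(1-\lambda)An$ has bounded dual norm. The dual norms for $\rho'$ and $\rho\otimes\tau$ agree up to a factor $1+O(\epsilon)$. Thus (18) holds with $\nu_\lambda$ placing mass $|z_{ab}|^2/\ell(\rho_a,\rho_b)$ at the point $\lambda\rho_a/\ell(\rho_a,\rho_b)$. ∎

### B. An Interpolating Family

A *sign of type* $\alpha$ is a hidden variable $V=\pm1$ whose register is a qubit in the pure state $\tau_\alpha+V\delta_\alpha$, where
$$\tau_\alpha=\frac12\begin{pmatrix}1+\kappa&0\\0&1-\kappa\end{pmatrix},\qquad \delta_\alpha=\frac{\sqrt{1-\kappa^2}}2\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \kappa=(1+4\alpha^2)^{-1/2}.$$
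One checks that $\Pi[\tau_\alpha,\delta_\alpha]=e_\alpha$. Type $\infty$ reveals $V$, and type 0 reveals nothing.

Fix a large integer $\Gamma$ and put $\epsilon=\sqrt{\beta/\Gamma}$. Let $t\in[0,1]$, and let $h,r$ be measures on $[0,\infty]$ with masses $|h|\le M$ and $|r|\le1-t$. We identify $h$ with the function $\int e_\alpha\,dh(\alpha)$, and likewise $r$. The system $(t,h,r)$ is built from the following independent choices.

- Each $W_l$ is a sum over $\Gamma$ *slots*. With probability $t$ a slot is an *edge* and contributes $\pm\epsilon X_k$, with $k$ and the sign uniform and known.
- Otherwise the slot is an *interferer* and contributes $\epsilon V$, where $V$ is a hidden fair sign. Its type is drawn according to $r$, and the leftover probability $1-t-|r|$ goes to type 0.
- Each symbol has $\lceil M/\epsilon^2\rceil$ *probes*, which are signs with conditional mean $\epsilon X_k$. Their types are drawn according to $h/M$, with the leftover going to type 0.

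All types belong to $\Omega$. The registers of $X_k$ and $U_l$ are $Z_k$ and $Y_l$.

The *reference law* of a hidden variable is the prior for a symbol and the uniform law otherwise. Let $\bar\sigma$ be the product of the corresponding mean states of the registers, and put
$$\mathcal L=\log\rho-\log\bar\sigma,\qquad F=\varphi(\mathcal L)=\mathsf ED(\rho\|\bar\sigma).$$
Let $\mathcal L^{(j)}$ be the same operator with register $j$ traced out. Suppose the conditional law of $\xi_j$ given the other hidden variables is within a factor $e^{\pm c}$ of its reference law. Then $\rho$ is within that factor of $\operatorname{tr}_j\rho\otimes\bar\sigma_j$ in operator order, and operator monotonicity of the logarithm gives
$$\|\mathcal L-\mathcal L^{(j)}\|_\infty\le c. \tag{20}$$

Fix all data except one probe of symbol $k$ or one slot of chip $l$. Relative to a sign of type 0, the increase in $F$ is
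$$\begin{aligned}&\tfrac{\epsilon^2}2\,e_\alpha\cdot\Pi_\Omega(X_k)+O(\epsilon^3)&&\text{for a probe of type }\alpha,\\ &\tfrac{\epsilon^2}2\,e_\alpha\cdot\Pi_\Omega(G_l)+O(\epsilon^3)&&\text{for an interferer of type }\alpha,\\ &\tfrac{\epsilon^2}2\operatorname*{avg}_{k\in\mathcal K}1\cdot\Pi_\Omega(X_kG_l)+O(\epsilon^3+\epsilon^2|\mathcal K|^{-1/2})&&\text{for a random edge into a set }\mathcal K.\end{aligned} \tag{21}$$
The first two lines are (17).

For the third, start with the slot empty and let $G_l'=\partial_w^2f/f$. A contribution $\epsilon\zeta$ changes the state to
$$\rho_\zeta=\rho+\epsilon\,m(\zeta G_l)+\tfrac{\epsilon^2}2m(\zeta^2G_l')+O_\rho(\epsilon^3).$$
The marginal away from $Y_l$ is unchanged, so $F$ increases by
$$D(\rho_\zeta\|\rho)+\operatorname{tr}\big[(\rho_\zeta-\rho)(\mathcal L-\mathcal L^{(l)})\big], \tag{22}$$
and $\mathcal L-\mathcal L^{(l)}$ is bounded by (20). Compare $\zeta=\pm X_k$ with $\zeta=V$. Averaged over the sign and $k$, the second terms of (22) differ by $O(\epsilon^3+\epsilon^2\,\mathsf E|\operatorname{avg}X_k^2-1|)$. The first terms are given by (15). This proves (21).

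Switching off one slot or probe changes the law of $\xi$ by a factor $1+O(\epsilon)$ and the score by $O(\epsilon)$. So the profiles in (21) may be evaluated with that slot or probe in any condition.

### C. Scalar Channels and Density Evolution

Let $c_0=\mathsf ED(\rho(W)\|\bar\sigma_Y)$, where $W\sim\mathcal N(0,\beta)$ and $\bar\sigma_Y$ is the uniform average of the $\sigma_u$. Put
$$\psi_{\rm in}(\eta)=\tfrac12\,\eta\cdot1-I_{\rm in}(\eta),\qquad \psi_{\rm out}(q)=(c_0-I_{\rm out}(q))/\beta.$$
At $t=0$ the system splits into single symbols and single chips. Denote their values of $F$ by $\psi^\epsilon_{\rm in}(h)$ and $\beta\psi^\epsilon_{\rm out}(r)$. Denote the profiles of the symbol and the score by $Q^\epsilon(h)$ and $J^\epsilon(r)$.

*Lemma 3:* The maps $\psi_{\rm in},Q$ extend continuously to $M\mathcal Q$, and $\psi_{\rm out},J$ extend continuously to $\mathcal Q$. They are the uniform limits of their $\epsilon$-versions. Along segments,
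$$d\psi_{\rm in}=\tfrac12Q\cdot d\eta,\qquad d\psi_{\rm out}=\tfrac12J\cdot dq.$$
The maps $Q:M\mathcal Q\to\mathcal Q$ and $J:\mathcal Q\to M\mathcal Q$ preserve the pointwise order.

*Proof:* Guţă and Kahn [24, Thm. 1.1] compare two families indexed by $x$. The first is $n$ copies of a qubit of Bloch radius $\kappa\in(0,1)$, rotated by the angle $2x/\sqrt n$ about a perpendicular axis. The second is the thermal state of mean photon number $(1-\kappa)/(2\kappa)$, displaced by $\sqrt\kappa\,x$. They show that channels independent of $x$ convert each family into the other, with trace-norm error tending to zero uniformly for bounded $x$.

The state $\tau_\alpha+b\delta_\alpha/\sqrt n$ is within $O(1/n)$ of such a rotation with $x=\alpha b$. Both have full rank, so their $n$-fold products are within $o(1)$. The corresponding displaced thermal state is a fixed squeezing of the right side of
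$$(\tau_\alpha+b\delta_\alpha/\sqrt n)^{\otimes n}\ \longleftrightarrow\ \mathsf E\,|\alpha(b+N)\rangle\langle\alpha(b+N)|. \tag{23}$$
Hence these two families are asymptotically interconvertible. For $\alpha=\infty$ this follows from the local central limit theorem, and for $\alpha=0$ it is trivial. For a finite mixture $h$, it identifies the probes of a symbol with $\mathsf G_h$.

For a chip, note that the two sides of (23) are
$$\mathsf E\Big[\prod_j(1+bV_j/\sqrt n)\bigotimes_j(\tau_\alpha+V_j\delta_\alpha)\Big]\quad\text{and}\quad\mathsf E\big[e^{bN-b^2/2}|\alpha N\rangle\langle\alpha N|\big].$$
With $N_n=\sum V_j/\sqrt n$, the product is within $o(1)$ of $e^{bN_n-b^2/2}$ in $L^1$. Exponentials span a dense subspace of Gaussian $L^1$. So the same channels work with any bounded continuous function of $N_n$, respectively $N$, as the weight, jointly over finitely many types. Take the weights $f(u|W)$ and $\partial_wf(u|W)$.

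The conditional entropy of a system of fixed dimension is continuous in trace norm, uniformly in the conditioning system [25, Lemma 2]. Profiles are likewise continuous, because the optimal $A$ in (2) is bounded. Both are monotone under channels. Together with (15), this proves convergence for finite mixtures.

By (21), the gradient formulas hold for the $\epsilon$-versions with error $O(\epsilon)$. Thus the $\psi^\epsilon$ are Lipschitz in $L^1$ up to $O(\epsilon)$. Integrating (18) along a segment shows that, up to $O(\epsilon)$, the maps $Q^\epsilon$ and $J^\epsilon$ preserve order and are Lipschitz in the supremum norm. Therefore
$$s^{-1}\big[\psi^\epsilon_{\rm in}(h+s(w-h))-\psi^\epsilon_{\rm in}(h)\big]=\tfrac12Q^\epsilon(h)\cdot(w-h)+O(s+\epsilon)$$
for every $w\in M\mathcal Q$, including $w=0$. It follows that $h\mapsto Q^\epsilon(h)\cdot w$ is asymptotically equicontinuous. By compactness, so is $Q^\epsilon$. The same argument applies to $J^\epsilon$. Convergence on a dense set now yields all the claims. ∎

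*Proof of Theorem 1:* With probability $1-o(1)$, the neighborhood of depth $2t+1$ couples with a Poisson Galton–Watson tree, and all its degrees are $1+o(1)$ times their means. In this proof $\epsilon^{-2}$ is the mean symbol degree.

Assign to each node the profile of its symbol, or of its score, given its subtree. For a chip, omit the parent's contribution to $W$. Each child's subtree is then an attachment as in Lemma 2, with $\pi$ the child's profile.

If that subtree is discarded, a parent symbol is unaffected. For a parent chip, Taylor's formula shows that $(\rho'',m'')$ depends on the child only through the mean and variance of its contribution, up to $O_\rho(\epsilon^3)$. So a child changes its parent's profile by $O(\epsilon^2)$, and by (18) the change is determined up to $O(\epsilon^3)$ by the child's weight and profile.

Working up from the leaves, we may therefore round all weights to $\pm\epsilon$ at a cost $o(1)$, uniformly in $\lambda$. The children of a node are then i.i.d. Exchange them one at a time for signs with the same mean profile: interferers at a chip, and probes of mean $\sqrt M\epsilon X$ at a symbol. These exchanges, and correcting the number of children, cost $o(1)$ in total. By Lemma 3, the mean profiles follow (5) in the limit.

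At the root, (15) and (17) give, for any side channel $T$,
$$I(X;\text{child}\,|\,\text{other children},T)=\tfrac{\epsilon^2}2\,\pi\cdot\big(1-\Pi(X|\text{other children},T)\big)+O(\epsilon^3).$$
The same exchanges therefore give $H(X_1|\boldsymbol Y^{(t)},\boldsymbol S,T)\to H(X|\mathsf G_{\eta^{(t)}},T)$. Subtracting this from the case of trivial $T$ gives (6). ∎

### D. Factorization

Call the symbols and the scores *ports*, and denote a generic port by $G_j$. Give each port a Poisson($\theta$) number of *tags*, which are signs of type $\infty$ with conditional mean $G_j/(2\sqrt M)$. We average over $\theta$ uniform on $[0,K^{-1/10}]$.

By (20), the tags change $F$ by $o(K)$. A given chip is tagged with probability $o(1)$, and changing one of its slots then changes $F$ by $O(1+\text{its number of tags})$. So (21) holds on average with an extra error $o(1)$. In this and the next two subsections, $o(1)$ refers to $K\to\infty$ with $\epsilon$ fixed.

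*Proposition 2:* Let $\mathcal P$ be a fixed set of at least $cK$ ports, and put $\pi_\theta=\operatorname{avg}_{j\in\mathcal P}\Pi(G_j)$. For every bounded real $G$ that does not depend on the tags,
$$\mathsf E\Big|\operatorname*{avg}_{j\in\mathcal P}1\cdot\Pi_\Omega(GG_j)-\Pi_\Omega(G)\cdot\pi_\theta\Big|\to0,\qquad \mathsf E\!\int\!\Big|\operatorname*{avg}_{j\in\mathcal P}\Pi_\Omega(G_j)-\pi_\theta\Big|d\lambda\to0. \tag{24}$$
The expectations are over $\Omega$ and $\theta$, and the convergence is uniform in the parameters. Slots and probes may have different laws, provided they are independent and each slot points to any given symbol with probability $O(1/K)$.

*Proof:* Put
$$A_j=P_\lambda G_j,\quad C_j^\lambda(G)=P_\lambda[G_j(G-P_\lambda G)],\quad R=\operatorname{avg}G_jA_j,\quad \tilde R=\operatorname{avg}A_j\circ A_j.$$
Call an operator *negligible* if, for fixed $\lambda$, its squared norm tends to zero on average over $\theta$ and over its indices in $\mathcal P$. We show that $R-\pi_\theta(\lambda)$ is negligible.

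*Step 1: Covariances.* Add one tag $V$ at port $j$. For any $B$ depending only on $\Omega$,
$$\langle BV,G-P_\lambda G\rangle_\lambda=\langle B,C_j^\lambda(G)\rangle_\lambda/(2\sqrt M),\qquad \|BV\|_\lambda=\|B\|_\lambda.$$
So the tag raises $\Pi(G)$ by at least $\|C_j^\lambda(G)\|^2_\lambda/(4M)$. The sum of these gains over all ports is $\partial_\theta\Pi(G)$, and $\Pi(G)$ is bounded. Hence $C_j^\lambda(G)$ is negligible.

*Step 2: Commutators.* Let $A=P_\lambda G_i$, $B=P_\mu G_j$ and $N_\mu=[A,B]$. By the definition of $C=C_j^\lambda(G_i)$,
$$m(G_iG_j)=\lambda\,m(G_j)A+(1-\lambda)A\,m(G_j)+\lambda\rho C+(1-\lambda)C\rho.$$
Substitute $m(G_j)=\mu\rho B+(1-\mu)B\rho$. Then subtract the same identity with $(i,\lambda)$ and $(j,\mu)$ interchanged. With $C'=C_i^\mu(G_j)$, we obtain
$$\lambda\mu\,\rho N_\mu-(1-\lambda)(1-\mu)N_\mu\rho=\lambda\rho C+(1-\lambda)C\rho-\mu\rho C'-(1-\mu)C'\rho.$$

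Let $\mathsf U$ multiply entry $(a,b)$ by $\rho_a/(\rho_a+\rho_b)$. It is self-adjoint for $\langle\cdot,\cdot\rangle_{1/2}$. Dividing entry $(a,b)$ of the last display by $\rho_a+\rho_b$ shows that $(\mathsf U-u_\mu)N_\mu$ is negligible, where
$$u_\mu=\frac{(1-\lambda)(1-\mu)}{\lambda\mu+(1-\lambda)(1-\mu)}.$$
For $\mu'\ne\mu$ we have $u_{\mu'}\ne u_\mu$, so $\langle N_\mu,N_{\mu'}\rangle_{1/2}\to0$ on average. But $\|N_\mu-N_{\mu'}\|_\infty=O(|\mu-\mu'|)$. Letting $\mu'\to\mu$ after $K\to\infty$ shows that $N_\mu$ is negligible.

*Step 3: The two overlaps agree.* Put $\Delta_i=A_i\circ(G_i-A_i)$, so that $\operatorname{avg}\Delta_i=R^\dagger-\tilde R$. Direct expansion gives
$$\varphi(\Delta_j^\dagger\Delta_i)=\langle A_i\Delta_j,G_i-A_i\rangle_\lambda+\lambda\,\varphi([A_i,\Delta_j^\dagger]A_i^\dagger).$$
By orthogonality, the first term equals $\langle A_iA_j^\dagger,C_j^\lambda(G_i)\rangle_\lambda$, which is small by Step 1. The second is a sum of products, each containing $[A_i,A_j]$ or $[A_i,A_j^\dagger]$. It is small by Step 2 and (13).

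Replacing $\lambda$ by $1-\lambda$ turns $\Delta_i$ into $\Delta_i^\dagger$, so the average of $\varphi(\Delta_j\Delta_i^\dagger)$ also tends to zero. Thus $R^\dagger-\tilde R$ and its adjoint are negligible. It remains to prove that
$$\Xi^\lambda=R+R^\dagger-\tilde R$$
concentrates around its mean.

*Step 4: Variance of $\mathcal L$.* Fix $\alpha>0$, $n=\lceil K^{3/4}\rceil$ and $s=K^{-1/10}$. Append $n$ signs of type $\alpha$, each with conditional mean $sG_j$ for an independent, uniform and known $j\in\mathcal P$. Let $\mathcal L_i$ and $\Xi_i^\lambda$ refer to the system containing the first $i$ of them. We claim that $\mathcal L_0$ and $\mathcal L_n$ have variance at most $K^{1+o(1)}$ under $\varphi$.

Let $d$ be the largest number of slots and signs attached to one symbol or chip. Each moment of $d$ is $K^{o(1)}$. The law of $\xi$ is a product of factors bounded above and below, so (20) holds for every register with $c=d^{O(1)}$.

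Given $(\Omega,\xi)$, the state is a product. The partial expectations over single registers are then commuting orthogonal projections. The usual Efron–Stein argument bounds the conditional variance by $\sum_j\|\mathcal L-\mathcal L^{(j)}\|_\infty^2\le Kd^{O(1)}$.

The conditional mean $\operatorname{tr}\sigma_\xi\mathcal L$ is a function of $O(K)$ independent random seeds, one for each symbol, chip and appended sign. Redrawing a seed alters $d^{O(1)}$ hidden variables, factors and registers. By (20) and operator monotonicity, it changes the mean by $d^{O(1)}$. The classical Efron–Stein inequality proves the claim.

*Step 5: Concentration.* Average $\mathcal L_i-\mathcal L_{i-1}$ over the $i$th port, sign and register. By (19), the result is $\frac{s^2}2\int e_\alpha\Xi^\lambda_{i-1}d\lambda+O(s^3)$. The centered increments are mutually orthogonal and have norm $O(s)$. Hence, in $\|\cdot\|_{1/2}$,
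$$\frac{2(\mathcal L_n-\mathcal L_0)}{ns^2}=\operatorname*{avg}_{i<n}\int e_\alpha\Xi_i^\lambda\,d\lambda+o(1). \tag{25}$$
By Step 4, the variance of the left side tends to zero.

An appended sign is a degraded tag. Raising $\theta$ by $K^{-1/5}$ supplies more than $n$ tags in $\mathcal P$ with probability $1-o(1)$. The projections are nested, so appending the signs moves the $A_j$, in mean squared norm, by at most
$$\pi_{\theta+K^{-1/5}}(\lambda)-\pi_\theta(\lambda)+o(1).$$
The average of this over $\theta$ tends to zero. By (13), applied in the $i$th system, $\Xi_i^\lambda-\Xi_0^\lambda$ is negligible uniformly in $i$.

Since $\varphi(\tilde R^2)\le\|\tilde R\|_\infty\varphi(\tilde R)$, we have the integrable bound $\|\Xi^\lambda\|_{1/2}=O((\lambda(1-\lambda))^{-1/2})$. Thus (25) shows that $\int e_\alpha\Xi^\lambda d\lambda$ concentrates. By density, $e_\alpha$ may be replaced by any symmetric continuous weight. The map $\lambda\mapsto\Xi^\lambda$ is symmetric and locally Lipschitz, so each $\Xi^\lambda$ concentrates. Hence $R-\pi_\theta(\lambda)$ is negligible.

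*Step 6: Conclusion.* Conditioning $R$ on $\Omega$ gives the second limit in (24). For the first, let $A=P_\lambda G$ and write $P_\lambda(GG_j)=C_j^\lambda(G)+P_\lambda(G_jA)$. By (16), conditionally on $\Omega$,
$$\operatorname*{avg}_j1\cdot\Pi_\Omega(GG_j)=\int\Big[\operatorname*{avg}_j\langle GG_j,C_j^\lambda(G)\rangle_\lambda+\langle R,GA\rangle_\lambda\Big]d\lambda.$$
The integrand is bounded uniformly in $\lambda$, and $\langle1,GA\rangle_\lambda=\Pi_\Omega(G)(\lambda)$. Steps 1 and 5 finish the proof. ∎

### E. Lower Bound on $F$

For $t+|r|\le1$ and $t+|h|/M\le1$, define on $\mathcal Q\times M\mathcal Q$
$$\Phi_{t,h,r}(q,\eta)=\psi_{\rm in}(h+t\eta)+\psi_{\rm out}(r+tq)-\tfrac t2\,q\cdot\eta.$$
Let $\Phi^*(t,h,r)$ be its maximum over the solutions of $q=Q(h+t\eta)$ and $\eta=J(r+tq)$.

*Lemma 4:* Suppose that $q\le Q(h+t\eta)$ and $\eta\le J(r+tq)$, or that both reverse inequalities hold. Then $\Phi^*(t,h,r)\ge\Phi_{t,h,r}(q,\eta)$.

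*Proof:* Move $q$ linearly to $q'=Q(h+t\eta)$. At an intermediate point $q_s$, the derivative of $\Phi$ is $\frac t2(J(r+tq_s)-\eta)\cdot(q'-q)$. Both factors have the same sign, and the hypothesis is preserved. Update $\eta$ in the same way, and repeat. The iterates converge monotonically to a fixed point, and $\Phi$ never decreases. ∎

Starting from $(0,0)$ shows that fixed points exist and that (5) converges to one. By compactness, $\Phi^*$ is attained and upper semicontinuous. By Lemma 4, $\Phi^*(t,0,0)$ is also continuous as $t\uparrow1$.

Let $\bar F=\mathsf E_\theta F/K$. Let $q_\theta,\eta_\theta$ be the mean profiles of the symbols and the scores, and let $\bar q,\bar\eta$ be their averages over $\theta$. Both profiles increase with $\theta$, so Chebyshev's association inequality gives $\mathsf E_\theta[q_\theta\cdot\eta_\theta]\ge\bar q\cdot\bar\eta$. Summing (21) and using (24), we get
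$$\partial_t\bar F\ge\tfrac12\,\bar q\cdot\bar\eta,\qquad \partial_h\bar F[w]=\tfrac12\,\bar q\cdot w,\qquad \partial_r\bar F[w]=\tfrac12\,\bar\eta\cdot w, \tag{26}$$
up to uniform errors $O(\epsilon)+o(1)$ for $|w|\le M$.

Fix $\gamma>0$ and consider
$$\Phi^*-\bar F-\gamma t-\frac\gamma{1-t-|r|}-\frac\gamma{1-t-|h|/M}.$$
For fixed $K$, the function $\bar F$ is weakly continuous in the measures. So this expression attains its maximum, and both denominators are positive there.

Suppose that $t>0$ at the maximum. Let $(q,\eta)$ attain $\Phi^*$ there, and put $a=\gamma(1-t-|r|)^{-2}$ and $b=\gamma(1-t-|h|/M)^{-2}$. Consider three small moves: lower $t$, raise $r$ in the direction $q$, and raise $h$ in the direction $\bar\eta$. After each move, Lemma 4 applies to $(q,\eta)$. Maximality therefore gives
$$\partial_t\bar F+\gamma+a+b\le\tfrac12\,q\cdot\eta,\qquad \tfrac12\,\eta\cdot q\le\partial_r\bar F[q]+a,\qquad \tfrac12\,q\cdot\bar\eta\le\partial_h\bar F[\bar\eta]+b.$$
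Adding these and using (26) yields $\gamma\le O(\epsilon)+o(1)$. This is false for small $\epsilon$ and large $K$.

The maximum is thus at $t=0$, where $\Phi^*-\bar F$ is uniformly small by Lemma 3. Evaluate at $(t,0,0)$, and let $K\to\infty$, $\epsilon\to0$, $\gamma\to0$ and $t\uparrow1$, in that order. Since $\bar F$ is Lipschitz in $t$ by (21),
$$\liminf_{\epsilon\to0}\liminf_K\bar F(1,0,0)\ge\Phi^*(1,0,0). \tag{27}$$

*Remark 1:* The function $\Phi^*$ was matched to the system only at $t=0$. Suppose we replace $\psi_{\rm out}$ by a function $\tilde\psi$ with gradient $\frac12\tilde J$, where $\tilde J:\mathcal Q\to M\mathcal Q$ is continuous and preserves order. Then (27) holds for the new $\Phi^*$, with a loss of at most $\sup|\tilde\psi-\psi_{\rm out}|$.

### F. Upper Bound on $F$ and Proof of Theorem 2

One chip changes $F$ by $O(1)$ on average, so we may take $L=\lfloor K/\beta\rfloor$. Fix $t<1$, an integer $n$, and a dense sequence $(\alpha_i)$ of types. Let $h_0=r_0$ place mass $\sqrt\epsilon$ on each of $\alpha_1,\dots,\alpha_n$, where $(n+1)\sqrt\epsilon<1-t$. Let $F_K$ be the value of $F$ at $(t,h_0,r_0)$.

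We compare the sizes $K+\Gamma$ and $K$. Call the last $\Gamma$ symbols and the last $\Gamma/\beta+O(1)$ chips *new*. At a cost $o(1)$, we may assume that both systems have the same tag rate $\theta$, that new ports have no tags, and that no edge joins two new nodes.

For $s\in[0,1]$, modify the larger system as follows.

- Each edge to a new symbol is redirected to a uniform old symbol with probability $s$.
- New symbols use a measure $h_1$ in place of $h_0$.
- New chips use edge probability $(1-s)t$ and a measure $r_1$ in place of $r_0$.

We restrict types to a finite set that contains $0,\alpha_1,\dots,\alpha_n$ and whose mixtures are $\epsilon$-dense in $\mathcal Q$.

Choose one *base* modification, with $s=\frac12$ and every type charged. Let $q,\eta$ be its mean profiles of old symbols and old scores at rate $\theta$. The number of redirectable edges is binomial with bounded mean. So the law of $\Omega$ under any modification has a density with respect to the base law that is bounded in $L^2$, uniformly in $K$. Hence (24) holds for every modification with these same $q,\eta$, even if the modification depends on $\theta$.

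Let $w=e_{\alpha_i}$ with $i\le n$, and let $|a|,|a'|\le\sqrt\epsilon$. After rounding $q,\eta$ to the finite set of types, choose
$$h_1=h_0+aw+st\eta,\qquad r_1=r_0+a'w+stq.$$
Write $\hat q,\hat\eta$ for the mean profiles of new symbols and new scores. By (21) and (24), the three changes contribute
$$\frac{dF}{ds}=\frac{\Gamma t}2\Big[(q\cdot\eta-\hat q\cdot\eta)+\hat q\cdot\eta+(q\cdot\hat\eta-q\cdot\hat\eta)\Big]+O(\Gamma\epsilon)+o(1).$$
Here $|\mathcal K|^{-1/2}=O(\epsilon)$ for the set of new symbols, and $o(1)$ is meant in mean over $\theta$. At $s=1$ the system is the smaller one together with isolated symbols and chips. Therefore
$$\frac{F|_{s=0}-F_K}\Gamma=\psi^\epsilon_{\rm in}(h_0+aw+t\eta)+\psi^\epsilon_{\rm out}(r_0+a'w+tq)-\frac t2\,q\cdot\eta+O(\epsilon)+o(1). \tag{28}$$

We next show that $(q,\eta)$ is nearly a fixed point. By (21), the derivative in $a$ of the left side of (28) is $\frac12w\cdot\hat q+O(\epsilon)$. The profile $\hat q$ increases with $a$. At $s=a=a'=0$, old and new symbols are exchangeable up to $o(1)$, so $\hat q=q+o(1)$ by (24).

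Comparing (28) at $a=0$ and $a=\pm\sqrt\epsilon$ therefore bounds $w\cdot q$ from both sides. The same argument applies to $a'$. With Lemma 3, we find that
$$e_{\alpha_i}\cdot\big(q-Q(t\eta)\big)\quad\text{and}\quad e_{\alpha_i}\cdot\big(\eta-J(tq)\big),\qquad i\le n,$$
tend to zero in mean over $\theta$, as $K\to\infty$ and then $\epsilon\to0$.

Given $\gamma>0$, compactness provides an $n$ such that $\Phi_{t,0,0}(q,\eta)\le\Phi^*(t,0,0)+\gamma$ whenever these $2n$ numbers are small enough. Average (28) at $a=a'=0$ over $\theta$, and telescope in $K$. Removing $h_0$ and $r_0$ can only lower $F$. Letting $\epsilon\to0$, $\gamma\to0$ and $t\uparrow1$ gives
$$\limsup_{\epsilon\to0}\limsup_K\bar F(1,0,0)\le\Phi^*(1,0,0). \tag{29}$$

For any matrix, in the absence of signs and tags,
$$I(\boldsymbol X;\boldsymbol Y|\boldsymbol Z,\boldsymbol S)=\sum_l\mathsf ED(\rho(W_l)\|\bar\sigma_Y)-F.$$
By (27), (29) and the central limit theorem, the normalized information of the system $(1,0,0)$ approaches $c_0/\beta-\Phi^*(1,0,0)$. This is the minimum in (8).

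It remains to change the ensemble, which we do by Lindeberg's method as in [9]. By (15) and (22), adding $x$ to one entry changes the information by $c_1x+c_2x^2+O(|x|^3)$, with bounded coefficients. For large $x$ this holds because the change itself is bounded.

First replace the $\Gamma$ slots of each chip by a Poisson($\Gamma$) number. The signs are symmetric, so the cost is $O(L\sqrt\Gamma\epsilon^2)=O(K\epsilon)$. The entries are now i.i.d., with variance $\beta/K$ and third absolute moment $O(\epsilon/K)$. Exchanging them one at a time for those of any i.i.d. ensemble costs $O(K\epsilon)+o(K)$.

For the sparse ensemble, let $\Lambda=\mathsf E\Lambda_k$. Replacing the weights $\pm\Lambda_k^{-1/2}$ by $\pm\Lambda^{-1/2}$ produces an i.i.d. ensemble. The cost for a nonzero column is $O(|1-\Lambda_k/\Lambda|+\Lambda_k^{-1/2}+\Lambda_k\Lambda^{-3/2})$, whose mean tends to zero. Theorem 2 follows. ∎

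### G. Decoupling

*Proof of Theorem 3:* Fix $T$, and put $i_T(\eta)=I(X;T|\mathsf G_\eta)$. Let the side channel reveal $X$ with probability $p$, output $T$ with probability $a$, and otherwise output nothing. The receiver knows which case occurred. Let $h_K(p,a)=H(\boldsymbol X|\boldsymbol Y,\boldsymbol Z,\boldsymbol S)/K$. Then
$$-\partial_ah_K(p,a)=I(X_1;T|\boldsymbol Y,\boldsymbol S,Z_2,\dots,Z_K)=:i_K(p,a).$$
Data processing gives $i_K(p,a)\le i_K(p,0)\le i_K(0,a)$ for $a\le p$. Hence
$$h_K(p,0)-h_K(p,p)\le p\,i_K(p,0)\le h_K(0,0)-h_K(0,p). \tag{30}$$

By Theorem 2, the limit of $h_K(p,a)$ is the maximum, over the fixed points for $(p,a)$, of
$$(1-p)H(X|\mathsf G_\eta)-a\,i_T(\eta)-\beta^{-1}I_{\rm out}(q)+\tfrac12\,\eta\cdot(1-q).$$
The map $Q$ increases with $a$. By Lemma 4, a fixed point for one value of $a$ therefore gives a lower bound on this maximum for any other value. If $\eta_{p,a}$ denotes any optimizer, (30) yields
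$$i_T(\eta_{p,p})\le\liminf_Ki_K(p,0)\le\limsup_Ki_K(p,0)\le i_T(\eta_{0,0}).$$

The functions $h_K$ are uniformly Lipschitz in $(p,a)$, and $Q$ is affine in $(p,a)$. So every limit point of $\eta_{p,p}$ as $p\to0$ lies in the compact set $\mathcal M$ of minimizers in (8). Since $\eta_{0,0}\in\mathcal M$ was arbitrary, the iterated limit of $i_K(p,0)$ equals $\min_{\mathcal M}i_T$.

Now let $T$ be a uniformly random, known choice among $T_1,\dots,T_n$. Both $i_K(p,0)$ and $i_T$ are averages over this choice, so
$$\min_{\mathcal M}\sum_ji_{T_j}=\sum_j\min_{\mathcal M}i_{T_j}.$$
Any finitely many $i_T$ thus have a common minimizer. By compactness, one $\eta^*\in\mathcal M$ minimizes all of them. The mean-square error is given by Proposition 1. ∎

*Proof of Corollary 1:* The quantity $I(X_1;T|\boldsymbol Y,\boldsymbol S)$ lies between its value with pilots and its value with $\boldsymbol Y^{(t)}$ in place of $\boldsymbol Y$. Apply Theorems 1 and 3. ∎

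*Proof of Proposition 1:* Taking $T=X$ gives the entropy. In general, (6) says that $I(T;B_n)=I(X;T)-I(X;T|B_n)$ converges. If $T$ is in the state $\tau_\alpha+sX\delta_\alpha$, then (17) gives
$$I(T;B_n)=\tfrac{s^2}2\,e_\alpha\cdot\Pi(X|B_n)+O(s^3).$$
Hence the profile converges, and with it the mean-square error.

Let $b(X)=\pm1$ and $m=m(b(X))$. The minimum error probability is $\frac12(1-\|m\|_1)$. The function $z\mapsto\operatorname{tr}(m-z\rho)_+$ is convex, has slope $-1$ for $z<-1$, and vanishes for $z\ge1$. It therefore equals $\int(y-z)_+d\mu(y)$ for a probability measure $\mu$ on $[-1,1]$, and $\|m\|_1=\int|y|\,d\mu$.

Frenkel's formula [26] states that, for positive matrices,
$$\operatorname{tr}\rho_1(\log\rho_1-\log\rho_2)=\operatorname{tr}(\rho_1-\rho_2)+\int_{\mathbb R}\frac{\operatorname{tr}((1-x)\rho_1+x\rho_2)_-}{|x|(x-1)^2}\,dx.$$
Apply it to the pair $(\rho\pm sm,\rho)$ and to scalars. If $T$ is a classical sign with conditional mean $s\,b(X)$, we obtain
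$$I(T;B_n)+\log2-H(T)=\int\tfrac12\sum_\pm(1\pm sy)\log(1\pm sy)\,d\mu=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}\int y^{2k}d\mu,$$
with $\mu$ averaged over classical data. Thus (6) forces all even moments of $\mu$ to converge, and hence $\int|y|\,d\mu$ converges.

These limits depend only on the right side of (6), and they depend on it continuously. The probe systems of Lemma 3 satisfy (6), so (23) identifies the limits for finite mixtures, and continuity gives the general case. By compactness, any prescribed accuracy involves only finitely many $T$. The argument therefore also covers the iterated limit of Theorem 3. ∎

### H. Coherent Light

*Proof of Theorem 4:* The state $\mathsf E|\alpha N\rangle\langle\alpha N|$ is a squeezed thermal state with photon number $x$, where $x(x+1)=\alpha^2$. Its entropy is
$$(x+1)\log(x+1)-x\log x=\frac12\int_0^1\log\Big(1+\frac{\alpha^2}{\lambda(1-\lambda)}\Big)d\lambda.$$
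Orthogonal transformations of the amplitudes act unitarily. So for a real matrix $B$, the mixture of the states $|B\boldsymbol N\rangle$ has entropy $\frac12\int\log\det(1+B^\top B/(\lambda(1-\lambda)))\,d\lambda$. The rank-one determinant formula now gives
$$I_{\rm out}(q)=\frac12\int_0^1\log\Big(1+\frac{\beta(1-q)}{n_0}\Big)d\lambda.$$
The gradient of $-I_{\rm out}/\beta$ is $\frac12J$, where $J(q)=1/(n_0+\beta(1-q))$. This map is continuous and preserves order.

We approximate (9) by regular channels indexed by $R\to\infty$. Round $w+\sqrt vN$ to the nearest point of a grid of mesh $1/R$ in $[-R,R]$. With probability $R^{-3}$, replace the result by a uniform grid point. Call the outcome $U$, and prepare $|\sqrt g\,U\rangle$.

The conditional entropy of one mode of bounded mean energy is uniformly continuous in trace norm, whatever the conditioning system [25, Sec. IV]. Replacing one chip at a time shows that the normalized information converges as $R\to\infty$, uniformly in $K$. Likewise, $I_{{\rm out},R}\to I_{\rm out}$ uniformly on $\mathcal Q$.

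The score of the approximating channel is $G=\mathsf E[N/\sqrt v\,|\,U,W]$, so $J_R(q)\in v^{-1}\mathcal Q$. To bound $J_R$ from below, consider a mode with annihilation operator $\mathsf a$ in the state $|\alpha x\rangle$. The operator $\hat x=((1-\lambda)\mathsf a+\lambda\mathsf a^\dagger)/\alpha$ has mean $x$, and
$$\|\hat x-x\|^2_\lambda=\lambda(1-\lambda)/\alpha^2.$$
Hence $\hat W=\sum\sqrt{\beta r_i}\,e_{\alpha_i}(\lambda)\hat N_i$ satisfies $\|\hat W-W\|^2_\lambda=\beta(1-q(\lambda))$. For $A=\hat U-\hat W$, uniformly in $q$,
$$\|A\|_\lambda^2\to n_0+\beta(1-q),\qquad \langle A,G\rangle_\lambda=\mathsf E[UN]/\sqrt v\to1.$$
Using multiples of truncations of $A$ in (2) gives $J_R(q)\ge J(q)-o(1)$.

Suppose that $q_R\to q\ne1$ and $J_R(q_R)\to\eta$. Then $\eta\ge J(q)$. Also, $J_R$ increases along the segment from $q_R$ to 1, so
$$\psi_{{\rm out},R}(q_R+s(1-q_R))-\psi_{{\rm out},R}(q_R)\ge\tfrac s2\,J_R(q_R)\cdot(1-q_R).$$
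Letting $R\to\infty$ and then $s\to0$ gives $J(q)\cdot(1-q)\ge\eta\cdot(1-q)$. Since $1-q>0$ on $(0,1)$, we conclude that $\eta=J(q)$. In particular, $J$ maps $\mathcal Q$ into $v^{-1}\mathcal Q$.

We may assume that $Z$ does not determine $X$, since this covers every side channel used above. Fixed points then satisfy $q_R\le Q(1/v)\ne1$. So every limit of minimizing fixed points of the approximating channels solves (10). The limiting information is therefore at least the minimum in (8). Remark 1, with $\tilde\psi=(c_0-I_{\rm out})/\beta$ and $R\to\infty$, gives the opposite inequality.

This proves Theorem 2 for (9), with side information. The proof of Theorem 3 used only that statement and Lemma 4, so it applies unchanged. Finally, (10) gives $\beta\eta(1-q)=1-n_0\eta$, which turns (7) into (11). ∎
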